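# Minimal vertex covers and the limit of stable algorithms on strongly frustrated random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertices left out of a minimal vertex cover (MVC) form a maximum independent set. We study the density $\alpha$ of this set on uncorrelated random graphs with a given degree distribution of finite mean $c$. Truncating the replica symmetric cavity equation at degree $k$ gives a number $z_k$. Let $\Gamma$ and $\Lambda$ be the least areas under a decreasing curve and under a convex curve lying above the points $(z_k,c/k)$. We assume that an explicit parameter $\eta$ is small, which places the graph deep in the phase of long-range frustration. We then prove that $\alpha=\Lambda(1+O(\eta\ln\frac1\eta))$. We also prove that the best density reached by stable algorithms, which include local algorithms, is $\Gamma(1+O(\eta^{1/3}))$. The constants do not depend on the degree distribution. The familiar ratio $1/2$ between the two densities is therefore not universal. It tends to $\cosh(1)/2$ for log-normal degrees of fixed shape and growing mean, and every value in $[1/2,1]$ occurs as a limit. Finally, for any fixed number of steps of replica symmetry breaking and any $\delta>0$, we construct degree distributions on which the best bound with that many steps is at least $(2-\delta)\alpha$.

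## I. Introduction

An optimization problem on a random graph raises two questions: how good the optimal solution is, and how close an algorithm can come to it. Since networks can have very uneven degrees, an analytical theory should answer both in terms of the degree distribution.

Consider a graph with $N$ vertices, degree distribution $P(k)$, mean degree $c$, and excess degree distribution $Q(k)=kP(k)/c$. A vertex cover is a set of vertices meeting every edge. We write $x$ for the energy density of the MVC problem, that is, the relative size of a smallest cover. Then $\alpha=1-x$ is the density of a maximum independent set. On sparse random graphs it converges as $N\to\infty$ [1, 2].

We first recall the mathematical results. The limit is known when greedy leaf removal (GLR) essentially exhausts the graph [3, 4]. On Erdős–Rényi (ER) and random regular graphs of large degree [5, 6],
$$\alpha=(2+o(1))\frac{\ln c}{c}.\tag{1}$$
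For regular graphs the exact value was found for large degree in [7], and for every degree at least $20$ in [8]. For inhomogeneous graphs with independent edges and degrees growing with $N$, see [9, 10].

On ER and regular graphs of large degree, local algorithms reach only half of (1) [11, 12]. On ER graphs the same holds for low-degree polynomials [13]. Perkins and Wang [14] ask how universal this gap is. The performance of the static degree greedy algorithm on general degree distributions is computed in [15].

In statistical physics, the replica symmetric solution [16] was refined by survey propagation [17], which works at one step of replica symmetry breaking (RSB). Any number of steps gives a rigorous upper bound on $\alpha$ [18]. The standard one-step formula is exact on regular graphs of degree at least $20$ [8], and not for degrees $3$ to $19$ [19]. For several diluted models, the infimum over all numbers of steps is now known to be exact [20].

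Two frameworks aim at explicit formulae for general $P(k)$. One is based on GLR [21]. The other is Zhou's theory of long-range frustration (LRF) [22], which Li, Zhao and Zhao [23] extend to general degree distributions. They also raise the question of how many RSB steps such graphs need. Section III F shows that both frameworks fail when frustration is strong.

We treat this strongly frustrated regime, defined by the smallness of a parameter $\eta$. There are three results.

1. We determine $\alpha$ to leading order in $\eta$, uniformly over degree distributions (Theorem 1).
2. In the same sense, we determine the best density reached by stable algorithms (Theorem 2).
3. We show that no fixed number of RSB steps approximates $\alpha$ throughout this regime within a factor smaller than two (Theorem 3).

Several ideas are borrowed. Imposing the first moment condition on every group of vertex types follows [9]. The replacement argument in Section III D is McDiarmid's comparison method [24], and the forbidden chain in Appendix A is adapted from Wein [13]. Convex envelopes play a similar role in the continuous random energy model [25].

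Section II gives the definitions. Section III states and derives the two formulae. Section IV applies them to random graph models and to RSB, and Section V concludes. Two longer proofs are in the appendices.

## II. Model

We use the configuration model. Vertex $v$ has $k_v$ half-edges. The $H=\sum_vk_v$ half-edges are paired uniformly at random, and loops are ignored. We assume that the empirical degree distribution tends to $P$ and that $H/N\to c=\sum_kkP(k)\in(0,\infty)$. The density of a maximum independent set then converges almost surely to a constant $\alpha=\alpha(P)$ [2]. The *mass* of a vertex set $S$ is $\mu(S)=H^{-1}\sum_{v\in S}k_v$.

An algorithm maps a pairing and a random seed to an independent set. We call it *stable* if for every $\gamma>0$ there is $\delta>0$ with the following property. For all large $N$ and every seed, two pairings that differ in at most $\delta N$ edges give outputs that differ in at most $\gamma N$ vertices. The running time is unrestricted. Let $\alpha_{\rm st}$ be the supremum, over stable algorithms, of the upper limit of the expected output density.

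A *local* algorithm decides each vertex from a randomly labelled neighbourhood of fixed radius. Local algorithms are stable. Indeed, the degrees are uniformly integrable, so the fixed-radius neighbourhood of any $\delta N$ vertices has relative size tending to zero with $\delta$.

Without LRF, the cavity equation for a vertex frozen as uncovered is $z=\sum_kQ(k)(1-z)^{k-1}$ [21, 23]. We truncate it at degree $k$ and define $z_k\in[0,1]$ as the unique solution of
$$z_k=f_k(z_k),\qquad f_k(t)=\sum_{j=1}^kQ(j)(1-t)^{j-1}.\tag{2}$$
The sequence $z=(z_k)$ rises from $z_0=0$ to the solution $z_\infty$ of the full equation.

For a bounded nondecreasing sequence $a$ with $a_0=0$, define
$$\Gamma[a]=c\sum_{k\ge1}\frac{a_k-a_{k-1}}k=c\sum_{k\ge1}\frac{a_k}{k(k+1)},\tag{3}$$
$$\Lambda[a]=\inf\Big\{\int_0^\infty\psi:\ \psi\ge0\text{ convex on }(0,\infty),\ \psi(a_k)\ge\frac ck\text{ whenever }a_k>0\Big\}.\tag{4}$$
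Thus $\Gamma[a]$ is the area under the staircase with corners $(a_k,c/k)$, and $\Lambda[a]$ is the least area under a convex curve above that staircase. We write $\Gamma=\Gamma[z]$ and $\Lambda=\Lambda[z]$.

Finally, let $k_*\ge2$ be the least $k$ with $kz_k>1$, and put
$$\beta=\sum_{k<k_*}P(k),\qquad\theta=\frac c{k_*^2},\qquad\eta=\frac{\beta+\theta}{\Gamma}.\tag{5}$$
The vertices of degree below $k_*$ induce a subgraph of bounded mean degree. Small $\eta$ says that this sparse part, and the degrees at its border, contribute little. For $d$-regular graphs, $\Gamma=z_d\sim\ln d/d$, $\Lambda=2\Gamma$ and $\eta\sim1/\ln d$.

## III. Theory

### A. The two formulae

There are absolute constants $\eta_0>0$ and $C$ such that the following two theorems hold for every degree distribution with finite positive mean and $\eta\le\eta_0$.

**Theorem 1.** $\ |\alpha-\Lambda|\le C\eta\ln(1/\eta)\,\Lambda$.

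**Theorem 2.** $\ |\alpha_{\rm st}-\Gamma|\le C\eta^{1/3}\,\Gamma$. The lower bound is attained by a local algorithm.

In the proofs, $\eta$ is sufficiently small, and $P$ is fixed while $N\to\infty$.

### B. Basic estimates

**Lemma 1.** The functional $\Lambda[\cdot]$ is monotone and subadditive. Moreover, $\Gamma[a]\le\Lambda[a]\le2\Gamma[a]$, and $\Lambda[a]\ge2ca_k/k$ for every $k$.

*Proof.* An integrable convex $\psi\ge0$ decreases to zero, strictly so where it is positive. This gives $\Gamma[a]\le\Lambda[a]$.

Exchanging the axes shows that $\Lambda[a]$ is also the least integral of a convex $\phi\ge0$ with $\phi(c/k)\ge a_k$ for all $k$. In this form, monotonicity and countable subadditivity are clear. A sequence with one step gives a rectangle, which lies under a triangle of twice its area. Summing over steps gives $\Lambda[a]\le2\Gamma[a]$. The last claim is Jensen's inequality on $(0,2a_k)$. ∎

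**Lemma 2.** For every $L\ge0$,
$$\Gamma[\min(z,L/k_*)]\le\beta+L\theta,\qquad z_{k_*-1}\le2/k_*.\tag{6}$$
If $\eta\le1/4$, then $X=k_*z_\infty$ satisfies $X\ge1/\eta$, and for all $k$
$$\frac1{k_*}\le z_\infty\le\frac{e^{1-1/\eta}}{\eta},\qquad e^{-z_k-1/k_*}\le1-z_k.\tag{7}$$

*Proof.* Equation (2) gives $z_k-z_{k-1}\le Q(k)$. So in the first sum of (3), the degrees below $k_*$ contribute at most $\beta$, and the others at most $L\theta$. Also $z_{k_*-1}\le1/(k_*-1)$. This proves (6).

Taking $L=X>1$ gives $\Gamma\le X(\beta+\theta)$, so $X\ge1/\eta\ge4$. Next, $z_\infty\le z_{k_*-1}+(1-z_\infty)^{k_*-1}$ gives $X\le2+k_*e^{1-X}$, so $k_*\ge e^{X-1}$. Hence $z_\infty\le Xe^{1-X}<1/2$ and $k_*z_\infty^2\le X^2e^{1-X}\le1$. Now (7) follows from $-\ln(1-t)\le t+t^2$ on $[0,1/2]$. ∎

**Lemma 3.** Let $F$ be any set of pairs of half-edges. A uniform pairing avoids $F$ with probability at most $\exp(-|F|/H+O(\ln H))$.

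*Proof.* By the Kahn–Lovász inequality [26], a graph with positive degrees $d_h$ has at most $\prod_h(d_h!)^{1/(2d_h)}$ perfect matchings. Apply this to the graph of allowed pairs. We have $(d!)^{1/d}\le(d+O(\ln H))/e$ for $d\le H$, and there are at least $(H/e)^{H/2}$ pairings in total. If $h$ lies in $n_h$ pairs of $F$, the probability is therefore at most $\prod_h(1-(n_h-O(\ln H))/H)^{1/2}$. Since $\sum_hn_h=2|F|$, the claim follows. ∎

In Sections C and D we take $L=2\ln(\Gamma/\theta)\ge2$. Since $t\ln(1/t)$ increases on $(0,1/e)$,
$$\beta+L\theta=O(\eta\ln(1/\eta))\,\Gamma.\tag{8}$$

### C. Derivation of the upper bound on $\alpha$

Fix a cutoff $K_0$. Suppose an independent set contains a fraction $s_k$ of the vertices of degree $k$, for $1\le k\le K_0$. Its mass in degree $k$ is $m_k=Q(k)s_k$. Put $q_k=k^{-1}\ln(e/s_k)$, and omit the degrees with $m_k=0$.

For a set $A$ of degrees, write $m_A=\sum_{k\in A}m_k$. The part of the independent set with degrees in $A$ can be chosen in at most $\exp(H\sum_Am_kq_k+o(N))$ ways. By Lemma 3, each choice is independent with probability at most $\exp(-Hm_A^2/2+o(N))$. There are polynomially many profiles $(s_k)$. A union bound and compactness therefore give a profile with
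$$\tfrac12m_A^2\le\sum_{k\in A}m_kq_k\quad\text{for all }A,\tag{9}$$
such that $\alpha\le P(0)+\sum_{1\le k\le K_0}P(k)s_k+\sum_{k>K_0}P(k)$.

For $y>0$, take $A=\{k:q_k<y\}$ in (9). This gives
$$\sum_km_k(y-q_k)_+\le ym_A-\tfrac12m_A^2\le\tfrac12y^2.$$
Every integrable convex $\psi\ge0$ is a positive mixture of the functions $(y-\cdot)_+$. Hence
$$\sum_km_k\psi(q_k)\le\int_0^\infty\psi.\tag{10}$$

Set $\rho_k=z_k+(L+1)k_*^{-1}\mathbf 1_{k\ge k_*}$. We split $\sum_kP(k)s_k$ into three parts.

*Degrees $k<k_*$.* Together with $P(0)$, they contribute at most $\beta$.

*Degrees $k\ge k_*$ with $q_k\le\rho_k$.* If $\psi$ is admissible for $\Lambda[\rho]$, then $P(k)s_k=cm_k/k\le m_k\psi(q_k)$. By (10) and Lemma 1, these degrees contribute at most $\Lambda[\rho]\le\Lambda+2(L+1)\theta$.

*Degrees $k\ge k_*$ with $q_k>\rho_k$.* Here (7) gives $s_k\le e(1-z_k)^ke^{-Lk/k_*}$. Write $\Delta_k=z_k-z_{k-1}$. On $[z_{k-1},z_k]$ we have $|f_{k-1}'|\le2kz_k$. Since $kz_k>1$,
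$$Q(k)(1-z_k)^{k-1}=\Delta_k+f_{k-1}(z_{k-1})-f_{k-1}(z_k)\le3kz_k\Delta_k.$$
Also $cz_k\le k\Gamma$, and $k^2e^{-Lk/k_*}\le k_*^2e^{-L}$ because $L\ge2$. So these degrees contribute at most
$$\frac{3e\Gamma}c\sum_{k\ge k_*}k^2e^{-Lk/k_*}\,\frac{c\Delta_k}k\le\frac{3e\Gamma^2e^{-L}}\theta=3e\theta.$$

Letting $K_0\to\infty$ and using (8) proves the upper bound in Theorem 1.

### D. Derivation of the lower bound on $\alpha$

We assign each possible edge to one of its endpoints, and then compare the edges with independent deletions of vertices. No second moment calculation is needed.

Put $a_k=(z_k-L/k_*)_+$ and $\varepsilon=2e^{1-L}\le2e\eta^2$. Lemma 1 and (6) give $\Lambda[a]\ge\Lambda-2(\beta+L\theta)$. By (8), it suffices to prove
$$\alpha\ge(1-4\varepsilon)\Lambda[a].\tag{11}$$
If $a_k>0$, then $k\ge k_*$ and
$$\sum_{j\le k}Q(j)e^{-ja_k}\ge e^{L}\sum_{j=k_*}^kQ(j)e^{-jz_k}\ge e^{L-1}(z_k-z_{k_*-1})\ge\frac{2a_k}\varepsilon.\tag{12}$$

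*Step 1: target masses.* Fix a large $K_0$. Below, the indices $k,l,K$ range over the integers up to $K_0$ at which $a$ is positive. Write $M_K=\sum_{k\le K}m_k$. Maximize $c\sum_km_k/k$ over $m\ge0$, subject to
$$\tfrac12M_K^2\le\sum_{k\le K}a_km_k\quad\text{for all }K.\tag{13}$$
These constraints are convex and imply $M_K\le2a_K$. Small positive vectors satisfy them strictly. So a maximizer $m$ exists and has Lagrange multipliers $\lambda_K\ge0$, with
$$\frac ck\le\sum_{K\ge k}\lambda_K(M_K-a_k),$$
where equality holds if $m_k>0$.

The convex function $\psi(q)=\sum_K\lambda_K(M_K-q)_+$ therefore satisfies $\psi(a_k)\ge c/k$. By complementary slackness and Lemma 1,
$$c\sum_k\frac{m_k}k=\sum_K\lambda_K\frac{M_K^2}2=\int_0^\infty\psi\ge\Lambda[\min(a,a_{K_0})]\ge\Lambda[a]-\frac{2c}{K_0}.\tag{14}$$
We now discard the indices with $m_k=0$.

*Step 2: sharing the edges.* Let $q(t)=a_k$ for $t\in(M_k-m_k,M_k]$. The function $\int_0^Mq-M^2/2$ is concave on each such interval, and by (13) it is nonnegative at the endpoints. As $q$ is nondecreasing, every index set $A$ satisfies
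$$\sum_{k\in A}a_km_k\ge\int_0^{m_A}q\ge\tfrac12m_A^2.$$
Give each pair $\{k,l\}$ the load $m_km_l$, or $m_k^2/2$ if $k=l$. Give index $k$ the capacity $a_km_k$. The last inequality is Hall's condition for splitting every load between its two indices within these capacities, as in Hakimi's orientation theorem [27]. So there are $\tau_{kl}\ge0$ with
$$\tau_{kl}+\tau_{lk}=1,\qquad\sum_l\tau_{kl}m_l\le a_k.\tag{15}$$

*Step 3: candidate vertices.* Reserve a fraction $\varepsilon$ of the vertices of each degree up to $K_0$. In increasing order of $k$, choose disjoint sets $V_k$ of reserved vertices of degree at most $k$, such that
$$\sum_{v\in V_k}k_ve^{-k_va_k}=(1-3\varepsilon)m_kH+O(1).\tag{16}$$
To see that this is possible, weigh each vertex by $k_ve^{-k_va_k}$. By (12), the reserved vertices of degree at most $k$ have weight at least $(2a_k-o(1))H$. Because $a$ is nondecreasing, those used earlier have weight at most $(1-3\varepsilon)(M_k-m_k)H+O(1)$. Since $M_k\le2a_k$, enough weight remains.

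*Step 4: independent edges.* The candidates carry at most $\varepsilon H$ half-edges. Take these in order. For each one that is still unpaired, ask in turn whether it is paired with each later unpaired candidate half-edge. If all answers are negative, reveal its partner.

At least $(1-2\varepsilon)H$ other partners are always available. So each answer is positive with conditional probability at most $p=1/((1-2\varepsilon)H)$. The graph on the candidates can thus be coupled inside a graph $G'$ in which pairs of half-edges are joined independently with probability $p$. It suffices to find a large independent set in $G'$.

*Step 5: balanced sets.* Orient each pair $u\in V_k$, $v\in V_l$ from $u$ to $v$ with probability $\tau_{kl}$, independently. Call a set $S$ of candidates *balanced* if

- $|S|\ge(1-4\varepsilon)H\sum_km_k/k$, and
- for every $k$ and every $v\in S\cap V_k$, the out-neighbours of $v$ in $S$ have mass at most $(1-\frac52\varepsilon)a_k$.

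Declare each $v\in V_k$ *open* with probability $\sigma_v=e^{-k_va_k}$, independently. By (15), (16) and Chernoff's bound, the set of open vertices is balanced with probability $1-o(1)$. Fix an orientation for which this remains true.

*Step 6: replacement.* A vertex $v$ can test a set $S\ni v$ in two ways. The *coin test* asks that $v$ be open. The *edge test* asks that $G'$ have no edge between $v$ and its out-neighbours in $S$. Different vertices use independent randomness. For large $N$, a balanced set passes the edge test at $v\in V_k$ with probability at least
$$(1-p)^{k_v(1-\frac52\varepsilon)a_kH}\ge\sigma_v.$$

Say that a balanced set *survives* if it passes the tests at all its vertices. Start with coin tests everywhere, so that a survivor exists with probability $1-o(1)$. Replace them by edge tests one vertex at a time.

When replacing the test at $v$, condition on all other tests. If a set avoiding $v$ survives, or if no balanced set containing $v$ passes its other tests, the replacement has no effect. Otherwise, the probability that a survivor exists is exactly $\sigma_v$ before the replacement and at least $\sigma_v$ after it.

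So at the end a survivor still exists with probability $1-o(1)$, and it is independent in $G'$. With (14) and $K_0\to\infty$, this proves (11) and Theorem 1. ∎

### E. Derivation of the algorithmic threshold

For the lower bound we use the static degree greedy algorithm [15]. It scans vertices in increasing order of degree, breaks ties by independent uniform labels, and selects each vertex that has no selected neighbour.

The decision at a vertex of degree $k$ depends only on paths from it that run backwards in the scan order. On the limiting tree, such a path of length $r$ exists with probability at most $k^r/r!$. Keeping only the selected vertices with no such path gives a local algorithm, and the loss vanishes as $r\to\infty$. We can therefore compute on the tree, as in [28].

Give a vertex of degree $k$ and label $U$ the time $\sum_{j<k}Q(j)+Q(k)U$. Let $k(t)$ be the degree belonging to time $t$. Let $p(t)$ be the probability that a child has time at most $t$ and is selected in its own subtree. Then $p'=(1-p)^{k(t)-1}$.

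The value $p_k$ at the end of degree $k$ satisfies $p_k\ge f_k(p_k)$, so $p_k\ge z_k$. The selected vertices of positive degree have density
$$c\int_0^1\frac{(1-p)^{k(t)}}{k(t)}\,dt=\Gamma\big[(p_k-p_k^2/2)_k\big]\ge(1-z_\infty/2)\Gamma.$$
By (7), this proves the lower bound in Theorem 2.

The upper bound rests on the following statement, proved in Appendix A.

**Proposition 1.** Put $J=\lceil\eta^{-2/3}\rceil$ and $\varepsilon=2/\sqrt{J-1}$. For $K\ge k_*$, let $\mu_K$ be the mass of the output of a deterministic stable algorithm on the degrees in $[k_*,K]$. Then
$$\limsup_{N\to\infty}\mathbb E\mu_K\le(1+\varepsilon)\Big(z_K+\frac{2J+1}{k_*}\Big).$$

Given a stable algorithm, fix for each $N$ a seed that is at least as good as the average. Summation by parts as in (3), together with $\mu_K\le1$, gives
$$\alpha_{\rm st}\le\beta+(1+\varepsilon)\big(\Gamma+(2J+1)\theta\big)=\Gamma\big(1+O(\eta^{1/3})\big).$$
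This proves Theorem 2. ∎

### F. Comparison with the theories based on GLR and LRF

The LRF solution of [23] branches off from the trivial one when $\kappa=\sum_kQ(k)(k-1)(1-z_\infty)^{k-2}$ equals $1$. By Lemma 2,
$$\kappa\ge(k_*-1)(z_\infty-z_{k_*-1})\ge1/\eta-2.$$
This is why we call the regime of small $\eta$ strongly frustrated.

The GLR-based prediction for $\alpha$ is $\sum_kP(k)(1-z_\infty)^k+cz_\infty^2/2$. Its last term equals $\theta X^2/2$, which is at least $(1-\eta)\Gamma/(2\eta)$ by Lemma 2. So it overestimates $\alpha$ by a factor of order at least $1/\eta$.

On ER graphs, the LRF equations of [23] imply $r_0\ge e^{-c(r_0+r_{\rm g}/2)}$ and $r_{\rm g}\le cr_0^2$. Hence $u=cr_0$ satisfies $ue^{u+u^2/2}\ge c$. The predicted density $c^{-1}\int_0^cr_0\,dc'$ is then at least $(2\sqrt2/3-o(1))(\ln c)^{3/2}/c$. This exceeds (1) by an unbounded factor. Neither observation concerns the moderate degrees tested numerically in [23].

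## IV. Result

### A. Results on random graph models

**Corollary.** In (a) and (b), let $d\to\infty$.

(a) If $P(k)\propto k^{-\gamma}$ for $k\ge d$, with $\gamma>2$ fixed, then
$$\alpha\sim2\,\frac{\gamma-1}{\gamma-2}\,\frac{\ln d}d,\qquad\frac{\alpha_{\rm st}}\alpha\to\frac12.$$

(b) If the degree is $\lceil de^{\sigma Z}\rceil$, with $Z$ standard normal and $\sigma>0$ fixed, then
$$\frac{\alpha_{\rm st}}\alpha\to\frac{\cosh1}2=0.7715\ldots$$

(c) The possible limits of $\alpha_{\rm st}/\alpha$ along sequences of distributions with $\eta\to0$ are exactly the numbers in $[1/2,1]$.

*Proof.* Equation (2) at $k_*-1$ gives $\sum_{k<k_*}Q(k)\le ez_{k_*-1}\le2e/k_*$. So for any $0<k_0\le k_*$,
$$\beta+\theta\le\sum_{k<k_0}P(k)+7c/k_0^2.\tag{17}$$

(a) Here $c\sim d(\gamma-1)/(\gamma-2)$. Since $z_\infty\le(1-z_\infty)^{d-1}$, we have $z_\infty\le(1+o(1))\ln d/d$. For fixed $\delta>0$, the degrees up to $K=\lceil(1+\delta)d\rceil$ carry mass bounded away from zero. Hence $z_K\ge(1-o(1))\ln d/K$. By Lemma 1, $\Gamma\sim c\ln d/d^2$ and $\Lambda\sim2\Gamma$. By (17) with $k_0=d$, we have $\eta\to0$.

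(b) Let $F$ be the distribution function of $de^{\sigma Z}$. Define $k_0$ by $k_0^2F(k_0)=c$, and put $b=k_0F'(k_0)/F(k_0)$. Gaussian tail estimates give $b\sim\sqrt{2\ln d}/\sigma$ and $k_0=d^{1-o(1)}$. We have $F(wk_0)\le w^bF(k_0)$ for all $w>0$ by log-concavity. For fixed $w$, the two sides agree up to a bounded factor.

Group the degrees into blocks of length $k_0/b$. For fixed $u>0$ and $w\in(0,\infty]$, these estimates give
$$k_0\,f_{\lfloor wk_0\rfloor}(bu/k_0)=\exp\Big(b\max_{0<v\le w}(\ln v-uv)+o(b)\Big).$$
By (2), $k_0z_{\lfloor wk_0\rfloor}/b$ therefore converges to
$$u(w)=\begin{cases}0,&w\le1,\\ (\ln w)/w,&1\le w\le e,\\ 1/e,&w\ge e.\end{cases}$$
The convergence is uniform, by monotonicity.

For $k\le k_0$ we have $kz_k\le k^2F(k)/c\le1$, so $k_*>k_0$. These degrees contribute at most $c/k_0^2$ to $\Gamma$. In units of $bc/k_0^2$, Lemma 1 shows that $\Gamma$ and $\Lambda$ converge to the two areas defined by the points $(u(w),1/w)$, $w\ge1$. The staircase area is
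$$\int_1^e\frac{1-\ln w}{w^3}\,dw=\frac{1+e^{-2}}4.$$
The curve $\psi(q)=2(e^{-1/2}-q)_+$ lies above all the points and has area $1/e$. By Lemma 1 at $w=\sqrt e$, no admissible convex curve has smaller area. Finally, (17) gives $\eta=O(1/b)$. The ratio thus tends to $e(1+e^{-2})/4=\cosh(1)/2$.

(c) All limits lie in $[1/2,1]$ by Lemma 1. For the converse, we realize any finite staircase up to scale. Fix positive integers $w_1<\dots<w_n$ and reals $0<u_1<\dots<u_n$. Put
$$h=\frac{\ln d}{2w_nu_n},\qquad Q(w_jd)=\frac{e^{w_ju_jh}}d,\tag{18}$$
and place the remaining half-edges on degree $d^2$. For fixed $u>0$ and $d\to\infty$,
$$d\,f_{w_jd}(uh/d)=\sum_{i\le j}e^{w_i(u_i-u)h+o(h)},$$
and degree $d^2$ adds only $o(1)$. Hence $z_{w_jd}\sim u_jh/d$ and $z_\infty\sim u_nh/d$. Also $k_*=w_1d$ and $\eta=O(1/h)$. In units of $ch/d^2$, the two areas converge to those of the points $(u_j,1/w_j)$.

Take $u_j=j$ and $w_j=n!/(n+1-j)$. The points are collinear, and the ratio of the areas is at least $n/(n+1)$. Moving the $u_j$ towards a common value changes the ratio continuously towards $1/2$. Since $n$ is arbitrary, every value in $[1/2,1]$ is a limit. ∎

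Part (c) shows that a greedy algorithm can be nearly optimal even when the LRF branching number $\kappa$ is arbitrarily large.

### B. Comparison with replica symmetry breaking

We recall the $R$-step RSB functional at zero temperature. A *trial* consists of parameters $0<y_1\le\dots\le y_R$ and a bounded cavity field $\xi=\xi(\omega_0,\dots,\omega_R)\ge0$, where the $\omega_i$ are independent uniform variables. Take independent copies $\xi^1,\xi^2,\dots$, and let $\mathbb E_i$ average over $\omega_i$ in all copies. Define
$$V_R^{(k)}=(1-\xi^1-\dots-\xi^k)_+,\qquad V_{i-1}^{(k)}=y_i^{-1}\ln\mathbb E_ie^{y_iV_i^{(k)}},$$
$$D_R=\min(\xi^1,\xi^2),\qquad D_{i-1}=-y_i^{-1}\ln\mathbb E_ie^{-y_iD_i},$$
$$\Phi=\sum_kP(k)\,\mathbb EV_0^{(k)}+\frac c2\,\mathbb ED_0.\tag{19}$$
Let $\Phi_R$ be the infimum of $\Phi$ over all trials. This is the zero-temperature form of the upper bound in [18]. With fields in $\{0,1\}$, the case $R=0$ gives the GLR-based formula and the case $R=1$ gives the survey propagation functional.

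**Theorem 3.** For every $R\ge0$ and $\delta>0$, there is a finitely supported degree distribution with $\eta<\delta$ and $\Phi_R\ge(2-\delta)\alpha$.

The proof is in Appendix B. It uses many well separated degrees that contribute equally to $\Gamma$. Each parameter $y_i$ can be tuned to at most one of them, and every other degree is overcounted by a factor of about two.

## V. Conclusion

When $\eta$ is small, the truncated cavity equation (2) determines to leading order both the density of uncovered vertices in an MVC and the limit of stable algorithms. The first is an area under a convex curve, and the second is an area under a staircase. Their ratio depends on the shape of the degree distribution. The exactness of one-step RSB on regular graphs of large degree does not extend to general graphs of large degree, even at leading order.

Our formulae do not determine $\alpha$ when $\eta$ is of order one, as on ER graphs of moderate degree. Theorem 2 concerns stable algorithms, not all polynomial-time algorithms. Extending it to decimation algorithms, and extending both formulae to graphs with degree correlations, remain open.

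## Appendix A: Proof of Proposition 1

Let $W$ be the set of vertices with degree in $[k_*,K]$. Put
$$\rho=z_K+\frac{2J+1}{k_*},\qquad\nu=\varepsilon\rho,\qquad m=\rho+\nu,\qquad u=m+(J-1)\nu\le J\rho.$$
By (7), we have $20J^5\rho\le1$ for small $\eta$. Suppose the claim fails along a subsequence. We construct a chain of independent sets, and then show that no such chain exists.

*Concentration.* For some $\gamma>0$, the event $\mu_K\ge m+\gamma$ has probability at least $\gamma$. The distance of a pairing from this event, counted in edges, changes by at most $2$ when two edges are switched. By Azuma's inequality for pairings [29], it deviates from its mean by $t$ with probability at most $2e^{-t^2/(4H)}$. Its mean is therefore $O(\sqrt H)$. Stability now gives $\mu_K\ge m$ with probability $1-e^{-\Omega(N)}$.

Fix an order of the vertices. Let $I(G)$ be the shortest initial segment of the output within $W$ that has mass at least $m$. When two outputs differ in $o(N)$ vertices, so do these segments.

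*A path of graphs.* Start from a uniform pairing $G_0$. Shuffle the half-edges in $J-1$ independent rounds. Each round is a Fisher–Yates shuffle with $H$ steps, run along a fresh uniformly random ordering. Let $\pi_t$ be the permutation after $t$ steps, and let $G_t=\pi_tG_0$. Then:

- each $G_t$ is uniform, and consecutive pairings differ in at most two edges;
- the pairing at the end of a round is independent of everything before that round;
- for fixed $s<t$, the law of $\pi_t\pi_s^{-1}$ is invariant under conjugation.

With high probability, $I(G_t)$ is defined for all $t$ and changes by $o(N)$ vertices per step.

*Construction of the chain.* Set $t_1=0$, $I_j=I(G_{t_j})$ and $U_j=I_1\cup\dots\cup I_j$. Let $t_j$ be the first time after $t_{j-1}$ with $\mu(I(G_t)\setminus U_{j-1})\ge\nu$.

We claim that $t_j\le(j-1)H$ with high probability. By induction, $U_{j-1}$ is determined by the first $j-2$ rounds. It has at most $e^{uH/k_*}$ subsets, and $u/k_*\le J\rho^2/(2J+1)<\rho^2/2$. By Lemma 3, with high probability none of its subsets of mass at least $\rho$ is independent in $G_{(j-1)H}$. Since $m-\rho=\nu$, the claim follows.

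We obtain sets $I_1,\dots,I_J\subseteq W$ of mass $m+o(1)$, with $I_j$ independent in $G_{t_j}$. For $j\ge2$, the new part $S_j=I_j\setminus U_{j-1}$ has mass $\nu+o(1)$. Put $S_1=I_1$.

*Number of chains.* There are polynomially many choices of the times. The union of the sets has mass $u+o(1)$, so the number of choices of the sets is at most
$$e^{\rho uH+o(N)}\prod_{v\in W}\big(1+2^Je^{-\rho k_v}\big)\le\exp\big(H(\rho u+\rho^2/4)+o(N)\big).\tag{A1}$$
Here we used (7), which gives $\sum_{k=k_*}^KQ(k)e^{-\rho k}/k\le e^{-2J}z_K/k_*\le e^{-2J}\rho^2$.

*Probability of one chain.* Fix the times and the sets. Let $F_j$ consist of the pairs of half-edges at distinct vertices of $I_j$, at least one of them in $S_j$. Then $G_0$ must avoid every set $\pi_{t_j}^{-1}F_j$. Since $(J-1)\varepsilon^2=4$, up to $o(1)$ we have
$$\frac1{H^2}\sum_j|F_j|=\frac{m^2}2+(J-1)\nu\Big(m-\frac\nu2\Big)\ge\rho u+\frac32\rho^2.$$

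It remains to bound the overlaps. For $i<j$, let $A$ and $B$ be the half-edges of $I_i$ and of $S_j$. These sets are disjoint and have size at most $uH$. Put $\tau=\pi_{t_j}\pi_{t_i}^{-1}$. The sets $\pi_{t_i}^{-1}F_i$ and $\pi_{t_j}^{-1}F_j$ share at most $|\tau A\cap B|\,uH$ pairs.

By conjugation invariance, $\tau A\setminus A$ is a uniform subset of the complement of $A$, given its size. Hence, for $s=\lceil20u^2H\rceil$,
$$\mathbb P(|\tau A\cap B|\ge s)\le\binom{|B|}s(2u)^s\le\Big(\frac{2eu^2H}s\Big)^s\le e^{-20u^2H}.$$
Outside these events, the total overlap is at most $10J^2u^3H^2\le\rho^2H^2/2$. The permutations are independent of $G_0$. By Lemma 3, the chain therefore has probability at most
$$\exp\big(-H(\rho u+\rho^2)+o(N)\big)+J^2e^{-20u^2H}.$$
Since $u\ge\rho$, the product of this bound and (A1) is exponentially small. This contradicts the construction. ∎

## Appendix B: Proof of Theorem 3

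Use (18) with $w_j=u_j=B^j$ for $1\le j\le n$. We choose first $n$, then the integer $B$, and then $d$ large. Write
$$k_j=B^jd,\qquad\ell_j=B^{2j}h,\qquad A=h/d^2=\ell_j/k_j^2.$$
Then $P(k_j)=ce^{\ell_j}/(dk_j)$ and $\eta\to0$. Theorem 1 and Lemma 1 give $\alpha\le(2+o(1))cnA$. In this appendix, $o(1)$ refers to $d\to\infty$ and is uniform over trials.

It suffices to consider trials with $\Phi\le4cnA$. For these, $\Delta=\mathbb ED_0\le8nA$. We will show
$$\Delta\ge8A(n-R)\big(1-O_{n,R}(B^{-1/4})-o(1)\big).\tag{B1}$$
Since $\Phi\ge c\Delta/2$, this proves the theorem.

**Three inequalities.** Put $y_0=0$ and $y_{R+1}=\infty$. Define $\xi_R=\xi$ and $\xi_{i-1}=-y_i^{-1}\ln\mathbb E_ie^{-y_i\xi_i}$.

First, backward induction gives $V_i^{(k)}\ge(1-\xi_i^1-\dots-\xi_i^k)_+$. By Jensen's inequality,
$$\mathbb EV_0^{(k)}\ge\mathbb E(1-\xi_i^1-\dots-\xi_i^k)_+.\tag{B2}$$

Second, define
$$g_t(a,a')=-t^{-1}\ln\big(1-(1-e^{-ta})(1-e^{-ta'})\big).$$
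It lies between $\min(a,a')-t^{-1}\ln2$ and $\min(a,a')$. It is nondecreasing in $t$, because concavity gives $(U+V-UV)^p+(UV)^p\le U^p+V^p$ for $U,V,p\in(0,1]$. Backward induction, applied at $t=y_{i+1}$, then gives $D_i\ge g_t(\xi_i^1,\xi_i^2)$ for all $t\le y_{i+1}$. For $t\ge y_i$, Jensen's inequality gives $1-t\Delta\le\mathbb Ee^{-tD_0}\le\mathbb Ee^{-tD_i}$. Hence
$$\big(\mathbb E[1-e^{-t\xi_i}]\big)^2\le t\Delta\qquad(y_i\le t\le y_{i+1}).\tag{B3}$$

Third, let $b=\sqrt B\ge2$ and $W_i=[b/y_{i+1},\,1/(by_i)]$, which may be empty. We claim
$$\Delta\ge(1-1/b)^R\sum_{i=0}^R\int_{W_i}\mathbb P(\xi_i>s)^2\,ds.\tag{B4}$$
Let $Y_i$ be the length of $W_i\cap[0,\min(\xi_i^1,\xi_i^2)]$. Put $Z_R=Y_R$ and $Z_i=Y_i+\mathbb E_{i+1}Z_{i+1}$. The sum in (B4) equals $\mathbb EZ_0$. We show by backward induction that
$$Z_i\le1/(by_i),\qquad D_i\ge(1-1/b)^{R-i}Z_i.$$
Both hold for $i=R$. If $Y_i=0$, they follow from the case $i+1$, using $-\ln v\ge1-v$ and $1-e^{-s}\ge(1-1/b)s$ on $[0,1/b]$. If $Y_i>0$, then
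$$Z_i\le\min\Big(\xi_i^1,\xi_i^2,\frac1{by_i}\Big)-\frac{b-1/b}{y_{i+1}}\le g_{y_{i+1}}(\xi_i^1,\xi_i^2)\le D_i,$$
which gives both bounds. This proves (B4).

**The cost of one degree.** Call $j$ *free* if no $y_i$ lies in $(\ell_j/B,B\ell_j)$. These intervals are disjoint, so at least $n-R$ indices are free. Fix a free $j$, and write $k=k_j$ and $\ell=\ell_j$. Choose $i$ with $y_i\le\ell/B$ and $y_{i+1}\ge B\ell$. Define
$$G(s)=\frac k\ell\,\mathbb P(\xi_i>s/\ell),\qquad T(t)=\int_0^\infty te^{-ts}G(s)\,ds=\frac k\ell\,\mathbb E[1-e^{-t\ell\xi_i}].$$
By (B3),
$$T(t)\le\sqrt{8nt}\qquad(1/B\le t\le B).\tag{B5}$$

Let $S=\xi_i^1+\dots+\xi_i^k$ and $\epsilon=\ell^{-1/3}$. From $\Phi\le4cnA$ and (B2),
$$\mathbb P(S\le1-\epsilon)\le4nhB^j\epsilon^{-1}e^{-\ell}=e^{-\ell(1-o(1))}.\tag{B6}$$
Put $\Psi(t)=-\ell^{-1}\ln\mathbb Ee^{-t\ell S}$. Since $\ell/k\to0$, we have $\Psi=(1+o(1))T$ on $[1/B,B]$.

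Let $t$ maximize $\Psi(t)-(1-2\epsilon)t$ on this interval. By (B5), $t<B$. So $\Psi'(t)\le1-2\epsilon$, with equality unless $t=1/B$.

Tilt the law of $S$ by $e^{-t\ell S}$. Its mean becomes $\Psi'(t)$. Its variance is $O_{n,B}(1/\ell)$, by (B5) and the inequality $s^2e^{-s}\le2(1-e^{-s})$. Chebyshev's inequality under the tilted law gives
$$\mathbb P(S\le1-\epsilon)\ge\exp\big(-\ell\,[\Psi(t)-t\Psi'(t)+o(1)]\big).$$
Comparing with (B6), we get $\Psi(t)-t\Psi'(t)\ge1-o(1)$. By (B5), this excludes $t=1/B$. Therefore
$$T(t)\ge(1-o(1))(1+t),$$
and (B5) now forces $1/(9n)\le t\le9n$.

The range $s\notin[1/b,b]$ contributes only $O_n(B^{-1/4})$ to the integral defining $T(t)$. Indeed, $\int_0^{1/b}G\le eT(b)/b$ and $G(b)\le2T(1/b)$, and (B5) bounds both. Since $\int_0^\infty t^2e^{-2ts}ds=t/2$ and $(1+t)^2\ge4t$, the Cauchy–Schwarz inequality gives
$$\int_{1/(b\ell)}^{b/\ell}\mathbb P(\xi_i>s)^2\,ds=A\int_{1/b}^bG^2\ge8A\big(1-O_n(B^{-1/4})-o(1)\big).$$

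The interval $[1/(b\ell_j),b/\ell_j]$ lies in the corresponding $W_i$, and these intervals are disjoint for different $j$. Summing over the free indices in (B4) proves (B1). ∎
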